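\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Remote Estimation Secrecy with no Keys and no Acknowledgments Through a Private Control Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secrecy codes for remote state estimation usually need a shared key, acknowledgments, or an eavesdropper that misses packets.
We show that all three can be dropped when the legitimate receiver applies a private input to the plant.
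Our eavesdropper receives every packet, knows the scheme and has unlimited computing power, but observes neither the plant nor its input.
Consider a fully measured linear Gaussian plant $(A,B)$ with spectral radius $\rho(A)\geq1$, whose packets reach the receiver independently with probability $\mu$.
Bounded mean square error is achievable with packets exactly independent of the initial state and all disturbances if and only if $B\neq0$ and $(1-\mu)\rho(A)^2<1$.
This is also the dropout threshold without secrecy.
The code has a finite alphabet, does not reduce the eavesdropper's mean square error for the physical state, and can stabilize the plant if $(A,B)$ is stabilizable.

We then bound the price of secrecy over all nonlinear randomized schemes.
On average, the mean square estimation error and the mean square state deviation caused by the input sum to at least the process noise variance.
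This is asymptotically attained over a lossless link by fully actuated plants of growing dimension $n$ with $\|A\|=e^{o(n)}$.
For these plants secrecy multiplies the minimum state variance by at most $2+o(1)$, and the factor two is sharp as the smallest singular value of $A$ grows.
With disturbances uniform on a cube, full actuation and lossless real-valued packets, secrecy exactly doubles the optimal peak of the state in every dimension.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{sensor} that reports over a wireless network reports to everyone in range.
Its packets reveal the state of a process and the disturbances that drive it, such as the load of a household on a microgrid.
Keeping this information from an eavesdropper requires the legitimate receiver to have some advantage.

Three advantages are common in remote state estimation.
The first is a better channel \cite{Tsiamis17,Wiese}.
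The second is an acknowledgment link, combined with packet losses at the eavesdropper \cite{Leong,Tsiamis20}.
The third is a secret shared in advance \cite{Agarwal,Kennedy,Crimson}.
The guarantee is usually a large estimation error at the eavesdropper.
This does not prevent information leakage, which is unavoidable for a standard class of scheduling policies \cite{LeongInfo}.

Our starting point is the work of Kennedy, Ford, Quevedo and Dressler \cite{Kennedy}.
Since acknowledgments can be jammed, they use a pre-arranged schedule and a pre-arranged noise, which masks the transmitted innovations.
They analyze three types of eavesdropper, and leave open the case of an intelligent eavesdropper that learns the encoding scheme.
Their theory is open loop, but in their microgrid application the receiver is a controller.
That receiver has a fourth advantage: it knows the input to the plant.
We show that the mask can be generated by the receiver and added by the plant itself, so that it never has to be shared.

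The principle that a receiver can encrypt by adding its own noise is known.
Lai, El~Gamal and Poor \cite{Lai} use it on modulo-additive wiretap channels, and theirs is the closest idea to ours.
In control, the plant has been used for key agreement \cite{Li,Lucia}, and private random inputs are used for authentication \cite{Mo}.
Privacy has also been traded against control cost when the controller itself is untrusted \cite{Tanaka,Yazdani}.

Two difficulties separate our problem from \cite{Lai}.
First, the plant is not a modulo channel.
A residue does not determine an unbounded state, the dynamics preserve or amplify each decoding error, and the sensor is told of neither errors nor dropouts.
Second, the mask physically disturbs the plant, so we need to know how small it can be.
A lower bound has to cover schemes in which the receiver sends keys to the sensor through the plant and the sensor stores them for later use.

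\emph{Summary of contributions:} We consider an eavesdropper that knows the scheme and receives every packet, but has no access to the plant or its input.
\begin{enumerate}
\item We give a necessary and sufficient condition for estimation and stabilization with exactly zero leakage about the initial state and disturbances, with no key and no acknowledgments (Theorem~\ref{thm:main}). It extends to noisy output measurements (Corollary~\ref{cor:output}).
\item We prove that the estimation error and the deviation caused by the input must together be as large as the process noise. The bound is asymptotically tight for large, fully actuated plants of subexponential norm over a lossless link (Theorem~\ref{thm:monitor}).
\item For fully actuated plants and a lossless link, we find a factor of two in the regulation cost. For Gaussian noise it is sharp in the limit of large dimension and strong instability (Theorem~\ref{thm:regulate}). For noise uniform on a cube and real-valued packets it is exact in every dimension (Theorem~\ref{thm:peak}).
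\end{enumerate}

Besides the masking principle of \cite{Lai}, our code borrows the random labeling of lattice cells of Sahai and Mitter \cite{Sahai}, who also signal through the plant, the fractional moment method of Gallager \cite{Gallager}, and the mirror symmetry that Agarwal \emph{et al.}\ \cite{Agarwal} obtain from a shared bit.

Section~\ref{sec:problem} poses the problem and Section~\ref{sec:code} describes the code.
Sections~\ref{sec:est} and~\ref{sec:eve} analyze the receiver and the eavesdropper.
Section~\ref{sec:price} studies the price of secrecy, Section~\ref{sec:app} returns to the microgrid, and Section~\ref{sec:conc} concludes.
Proofs are in the Appendix.

\section{REMOTE STATE ESTIMATION WITH A PRIVATE INPUT}
\label{sec:problem}

\subsection{System Dynamics}
The plant has state $x_k\in\RR^n$ and dynamics
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k ,
\label{eq:plant}
\end{equation}
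with $\rho(A)\geq1$ throughout.
Except in Section~\ref{subsec:peak}, $x_0\sim\mathcal N(0,\Sigma_0)$ and the $w_k\sim\mathcal N(0,Q)$ are independent, with $\Sigma_0$ and $Q$ positive definite.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

Split the state as $x_k=\bar x_k+d_k$, where
\begin{equation}
\bar x_{k+1}=A\bar x_k+w_k,\qquad d_{k+1}=Ad_k+Bu_k ,
\label{eq:split}
\end{equation}
with $\bar x_0=x_0$ and $d_0=0$.
The \emph{free response} $\bar x_k$ is the process protected in \cite{Tsiamis17,Tsiamis20,Kennedy}.
The \emph{deviation} $d_k$ is known to the receiver.

\subsection{Channel Model}
At each time $k\geq1$ the sensor sends a packet $z_k$, which is a function of $x_0,\dots,x_k$ and of a private random variable $U$.
The receiver obtains $z_k$ if $\gamma_k=1$, where the $\gamma_k\in\{0,1\}$ are i.i.d.\ with $\PP(\gamma_k=1)=\mu$.
It computes an estimate $\hat x_k$ and the input $u_k$ from $\gamma_1,\dots,\gamma_k$, the packets received so far, and a private random variable $V_0$.
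We put $V=(V_0,\gamma)$.

A \emph{scheme} is any measurable choice of these functions.
Packets and private variables may take values in any standard Borel space.
The variables $U$, $V_0$, $\gamma$, $x_0$ and $w$ are independent, so there is no shared key.
There are no acknowledgments.

The eavesdropper knows the scheme and observes the entire sequence $z=(z_1,z_2,\dots)$.
It does not observe $x_k$ or $u_k$.
This describes a controller located at the actuator and an adversary that listens to the network.

\subsection{State Secrecy}
\begin{definition}[Reliability]
A scheme \emph{tracks} if $\sup_kE|x_k-\hat x_k|^2<\infty$.
It \emph{stabilizes} if $\sup_kE|x_k|^2<\infty$.
\end{definition}

\begin{definition}[Secrecy]
A scheme is \emph{secret} if $z$ is independent of $(x_0,w_0,w_1,\dots)$.
It is \emph{centered} if $E[x_k\mid z]=0$ for all $k$.
\end{definition}

Under a secret scheme the eavesdropper learns nothing about the free response, even from the infinite record of packets.
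Under a centered scheme its minimum mean square error (MMSE) for the physical state is the same as if it had received nothing.
Our lower bounds assume secrecy only.

\begin{remark}
We cannot also require $z$ to be independent of the whole physical trajectory.
Given $x_0,\dots,x_k$ and the earlier packets, $z_k$ is independent of $V$, by \eqref{eq:joint} below.
If $z$ were independent of the trajectory, induction would make it independent of $(x_0,w,V)$, and so useless to the receiver.
\end{remark}

\section{ENCODING THROUGH THE ACTUATOR}
\label{sec:code}

To cover output measurements later, we describe the code for a process in $\RR^n$ of the form
\begin{equation}
x_{k+1}=A_kx_k+f_k+v_k+w_k ,
\label{eq:general}
\end{equation}
where $x_0,w_0,w_1,\dots$ are independent zero-mean Gaussian vectors.
The receiver generates the \emph{dither} $v_k$.
The term $f_k$ is a fixed linear function of $\hat x_0,\dots,\hat x_k$ and $v_0,\dots,v_{k-1}$.
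For the plant \eqref{eq:plant} we have $A_k=A$ and $Bu_k=f_k+v_k$.

\subsection{Encoding Mechanism}
Choose an invertible matrix $G$, an odd integer $N\geq3$, and $\ell\in\{1,\dots,n\}$.
Define the lattice $\Gamma=G\ZZ^n$ and the grid $\mathcal Q=G(\ZZ+\frac12)^n$.
The sensor quantizes the state to
\begin{equation*}
q_k=q(x_k),\qquad q(x)=G\bigl(\lfloor G^{-1}x\rfloor+\tfrac12\mathbf 1\bigr)\in\mathcal Q .
\end{equation*}
For $j\in(\frac12\ZZ)^n$ let
\begin{equation*}
\psi(Gj)=(2j_1,\dots,2j_\ell)\bmod N\ \in\ZZ_N^\ell .
\end{equation*}
This map is additive, and we denote its kernel in $\Gamma$ by $\Lambda$.
For $Gj\in\mathcal Q$ let $\sigma(Gj)\in\{-1,1\}$ be the sign of $j_1$.

The dithers are i.i.d.\ on a finite subset of $\Gamma$.
Their law is symmetric about zero and makes $\psi(v_k)$ uniform on $\ZZ_N^\ell$.
The packets are
\begin{equation}
z_{k+1}=\sigma(q_k)\,\psi(q_{k+1})+H_k(q_k)\ \in\ZZ_N^\ell ,
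\label{eq:packet}
\end{equation}
where the $H_k:\mathcal Q\to\ZZ_N^\ell$ are public deterministic tables with $H_k(-q)=H_k(q)$.

The residue $\psi(q_{k+1})$ contains the fresh dither, which masks the packet.
The table lets the receiver reject a wrong hypothesis about the previous state.
The sign makes the packets of a trajectory equal to those of its mirror image.
The sensor stores one grid point and never decodes the dither.

\subsection{State Estimator}
Choose an even function $g>0$ on $\RR^n$ whose sums over translates of $\Gamma$ are uniformly bounded.
The receiver keeps scores on $\mathcal Q$, starting from $\pi_0(q)=e^{-|q|}$:
\begin{equation}
\pi_{k+1}(q')=\sum_{q\in\mathcal Q}\pi_k(q)\,g(q'-A_kq-f_k-v_k)\,c_k(q,q') .
\label{eq:score}
\end{equation}
Here $c_k(q,q')=1$ if $\gamma_{k+1}=0$ or if $z_{k+1}=\sigma(q)\psi(q')+H_k(q)$, and $c_k(q,q')=0$ otherwise.
The scores are summable and $\pi_k(q_k)>0$, so the set of maximizers of $\pi_k$ is finite and nonempty.
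The estimate $\hat x_k$ is drawn uniformly from this set.

\section{STATE ESTIMATION PERFORMANCE}
\label{sec:est}

The following lemma bounds the receiver's error over an infinite horizon, including recovery from dropouts and decoding errors.

\begin{lemma}
\label{lem:track}
Let $r\geq1$ satisfy $\|A_k\|\leq r$ for all $k$, and let $\delta=(1+r)\sup_x|x-q(x)|$.
Take $0<\theta\leq1$ and $R>0$, and put $\omega(\zeta)=(1+|\zeta|/R)^{2/\theta}$.
Suppose that measurable functions $a$ and $b$ satisfy
\begin{align}
\sum_{\zeta\in\Gamma+t}g(\eta+\zeta)\,\omega(\zeta)&\leq a(w)\,g(\eta),\label{eq:a}\\
\sum_{\zeta\in\Lambda\setminus\{0\}}g(\eta+\zeta)\,\omega(\zeta)&\leq b(w)\,g(\eta)\label{eq:b}
\end{align}
for all $t\in\RR^n$ and all $\eta,w$ with $|\eta-w|\leq\delta$.
Suppose also that $E[a(w_k)^\theta]\leq\alpha$ and $E[b(w_k)^\theta]\leq\beta<\infty$ for all $k$, and that
\begin{equation}
\lambda:=r^2\alpha\,(1-\mu+\mu N^{-\ell\theta})<1 .
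\label{eq:lambda}
\end{equation}
Then there are tables $H_k$ for which every $E|\hat x_k-q_k|^2$ is finite and
\begin{equation}
\limsup_{k\to\infty}E|\hat x_k-q_k|^2\leq R^2\,\frac{(1-\mu)\alpha+\mu\beta}{1-\lambda} .
\label{eq:error}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

During a run of dropouts, wrong hypotheses become both more distant and more numerous.
These effects give the factors $r^2$ and $\alpha$ in \eqref{eq:lambda}.
A small $\theta$ makes the second negligible, at the cost of a larger alphabet.
This is why the code reaches the classical dropout threshold.

\section{EAVESDROPPER ESTIMATION PERFORMANCE}
\label{sec:eve}

\subsection{Secrecy of the Code}
\begin{lemma}
\label{lem:secret}
For any tables, the packets \eqref{eq:packet} are i.i.d.\ uniform and independent of $(x_0,w,\gamma)$.
If every $x_k$ has a density and a finite mean, then $E[x_k\mid z,\gamma]=0$ for all $k$.
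\end{lemma}
\begin{proof}
See Appendix~\ref{app:secret}.
\end{proof}

The first statement is proved for each fixed disturbance sequence and dropout pattern.
Secrecy therefore survives an incorrect noise model, and also the disclosure of the dropouts.

\subsection{A Necessary and Sufficient Condition}
\begin{theorem}
\label{thm:main}
For the plant \eqref{eq:plant}, a secret scheme that tracks exists if and only if
\begin{equation}
B\neq0\qquad\text{and}\qquad(1-\mu)\rho(A)^2<1 .
\label{eq:condition}
\end{equation}
Under \eqref{eq:condition}, for every gain $F$ there is such a scheme that is centered, has a finite packet alphabet, and applies the input $F\hat x_k$ plus a bounded dither along one direction.
It stabilizes the plant if $\rho(A+BF)<1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The second condition in \eqref{eq:condition} is needed even when the state is sent in the clear \cite{Xu}.
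The first does not ask for controllability.
One actuator protects all modes, even if it acts only on a stable one.

For $F=0$ the deviation is independent of the free response.
The eavesdropper's expected MMSE covariance is then $E[x_kx_k^\T]\succeq E[\bar x_k\bar x_k^\T]$, whose trace diverges.
The scheme thus achieves perfect secrecy as defined in \cite{Tsiamis17,Kennedy}, against an optimal eavesdropper with a perfect channel.
For receivers with a private input, this answers the question left open in \cite{Kennedy}.

Exact measurement of the state is not essential.

\begin{corollary}
\label{cor:output}
Suppose that the sensor observes only $y_k=Cx_k+w^y_k$, where $(A,C)$ is detectable and $w^y$ is independent white Gaussian noise with positive definite covariance.
A secret scheme that tracks exists if and only if $CA^jB\neq0$ for some $j\geq0$ and $(1-\mu)\rho(A)^2<1$.
It can be chosen to have a finite alphabet and, if $(A,B)$ is stabilizable, to stabilize the plant.
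\end{corollary}
\begin{proof}
See Appendix~\ref{app:output}.
\end{proof}

\section{THE PRICE OF SECRECY}
\label{sec:price}

We now ask how much a secret scheme must disturb the plant.
We call the plant \emph{fully actuated} if $B$ has rank $n$.
In the next two subsections we use coordinates in which $Q=I$.
For a sequence $s$ of random vectors in $\RR^n$ we write
\begin{equation*}
J(s)=\limsup_{T\to\infty}\frac1{nT}\sum_{k=1}^TE|s_k|^2 ,
\end{equation*}
so that $J(w)=1$.

\subsection{Monitoring}
A receiver that only monitors the plant wants both its error and the deviation to be small.
Let $P_k=E[(x_k-\hat x_k)(x_k-\hat x_k)^\T]$ and $\Pi_k=E[d_kd_k^\T]$.
Without secrecy, both can be zero when $\mu=1$.

\begin{theorem}
\label{thm:monitor}
(i) For all $A$, $B$ and $\mu$, every secret scheme with finite $P_k$ and $\Pi_k$ satisfies
\begin{equation}
\prod_{k=1}^T\det(P_k+\Pi_k)\geq1\qquad\text{for all }T\geq1 .
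\label{eq:det}
\end{equation}
In particular, every secret scheme has $J(x-\hat x)+J(d)\geq1$.

(ii) For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property.
If $n\geq n_0$, $\|A\|\leq e^{cn}$, $\mu=1$ and the plant is fully actuated, then some secret centered scheme with a finite alphabet has $J(x-\hat x)\leq\varepsilon$ and $J(d)\leq1+\varepsilon$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:monitor} and~\ref{app:lattice}.
\end{proof}

In general coordinates the right side of \eqref{eq:det} is $(\det Q)^T$.
An accurate receiver must therefore displace the state by about as much as one step of the noise does.
Nonlinear encoding, unlimited packet size and storage of keys sent through the plant cannot lower this cost.

\subsection{Regulation}
Without secrecy, the minimum of $J(x)$ is $1$ for a fully actuated plant with $\mu=1$.

\begin{theorem}
\label{thm:regulate}
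(i) If $A$ is invertible, then for all $B$ and $\mu$ every secret scheme has
\begin{equation*}
J(x)\geq1+\frac1{(1+\|A^{-1}\|)^2} .
\end{equation*}
(ii) Under the conditions of Theorem~\ref{thm:monitor}(ii), some secret centered scheme with a finite alphabet has $J(x)\leq2+\varepsilon$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:regulate} and~\ref{app:lattice}.
\end{proof}

The two bounds meet when $n\to\infty$ and then $\|A^{-1}\|\to0$.
The upper bound does not grow with the instability of the plant, although the amount of data to be hidden does.
The reason is that a finer dither masks more digits of the state with the same variance.

\subsection{Bounded Disturbances}
\label{subsec:peak}
For bounded disturbances no limit is needed.
Let $x_0=0$, and let the $w_k$ be i.i.d.\ uniform on the unit ball $\mathcal W$ of a norm $|\cdot|_{\mathcal W}$.
Define the peak
\begin{equation*}
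J_\infty=\sup_k\ \operatorname{ess\,sup}|x_k|_{\mathcal W} .
\end{equation*}
Without secrecy, its minimum is $1$ for a fully actuated plant with $\mu=1$.

\begin{theorem}
\label{thm:peak}
(i) For every norm, every $A$ with $\rho(A)\geq1$, and all $B$ and $\mu$, every secret scheme has $J_\infty\geq2$.

(ii) If $\mathcal W=[-1,1]^n$, $\mu=1$ and the plant is fully actuated, then a secret centered scheme with real-valued packets has $\hat x_k=x_k$ almost surely and $J_\infty=2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:peak}.
\end{proof}

The optimal scheme in (ii) is
\begin{equation}
z_k=x_k\bmod2,\qquad Bu_k=-A\hat x_k+v_k ,
\label{eq:simple}
\end{equation}
where the residue is taken in each coordinate and the $v_k$ are i.i.d.\ uniform on the cube.

\section{APPLICATION TO POWER SYSTEMS}
\label{sec:app}

The linearized microgrid of \cite{Kennedy} has two storage levels, $A=I$ and an invertible $B$.
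Under a Gaussian disturbance model, \eqref{eq:condition} holds for every $\mu>0$.
The storage levels can therefore be regulated over any such link, while the packets reveal nothing about household load or solar generation.

Over a lossless link the scheme can be very simple.
In that model, grid power and net generation both change the battery's percentage charge with gain $1.56\times10^{-3}$ per kW and per sample.
Suppose that the charge starts at its reference and the magnitude of net generation stays below $5$~kW.
The controller adds a dither uniform on $[-5,5]$~kW to the grid power, and the sensor reports the charge modulo $0.0156$.
As in \eqref{eq:simple}, the controller recovers the charge exactly, and the packets are i.i.d.\ uniform for every such load profile.
The bound on the regulation error rises from $0.0078$ to $0.0156$ percentage points.
This requires an accurate actuator that can follow the dither, and an eavesdropper that cannot read the grid meter.

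\section{CONCLUSIONS}
\label{sec:conc}

A private input can replace a shared key, acknowledgments and a channel advantage.
It gives exact secrecy of the initial state and disturbances at every dropout rate for which estimation is possible.
In the settings where our bounds meet, the price is one additional copy of the process noise.

Several questions remain.
We have not determined the Gaussian price in a fixed dimension or with dropouts.
For $A=I$ in large dimension, Theorem~\ref{thm:regulate} leaves the regulation factor between $5/4$ and $2$.
The tables in \eqref{eq:packet} come from an existence argument and the estimator \eqref{eq:score} works on an infinite grid, so an efficient code for Gaussian noise is also open.

\appendix

\subsection{Estimation Error of the Receiver}
\label{app:track}
We prove Lemma~\ref{lem:track}.
Define the weighted score of the wrong hypotheses,
\begin{equation*}
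S_k=\sum_{e\in\Gamma\setminus\{0\}}\frac{\pi_k(q_k+e)}{\pi_k(q_k)}\,\omega(e) .
\end{equation*}
If $\hat x_k\neq q_k$ then $S_k\geq\omega(\hat x_k-q_k)$.
Hence
\begin{equation}
|\hat x_k-q_k|^2\leq R^2S_k^\theta .
\label{eq:Sbound}
\end{equation}
Also $S_0$ is at most a constant times $e^{|q_0|}\omega(q_0)$, so $E[S_0^\theta]<\infty$.

Since $v_k\in\Gamma$, we have
\begin{equation}
q_{k+1}=q^\circ+v_k,\qquad q^\circ=q(A_kx_k+f_k+w_k).
\label{eq:shift}
\end{equation}
The vector $\eta=q^\circ-A_kq_k-f_k$ does not depend on $v_k$, and $|\eta-w_k|\leq\delta$.
The true transition passes the test $c_k$, so $\pi_{k+1}(q_{k+1})\geq\pi_k(q_k)g(\eta)$.
Write $c(e,e')=c_k(q_k+e,q_{k+1}+e')$.
Then \eqref{eq:score} gives
\begin{align}
S_{k+1}\leq{}&\sum_{e\in\Gamma}\frac{\pi_k(q_k+e)}{\pi_k(q_k)}\nonumber\\
&\times\sum_{e'\in\Gamma\setminus\{0\}}\frac{g(\eta+e'-A_ke)}{g(\eta)}\,\omega(e')\,c(e,e') .
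\label{eq:step}
\end{align}
For $e\neq0$ we use the bound
\begin{equation*}
\omega(e')\leq r^{2/\theta}\omega(e)\,\omega(e'-A_ke),
\end{equation*}
which follows from the triangle inequality and $r\geq1$.
If $\gamma_{k+1}=0$, then \eqref{eq:a} yields
\begin{equation}
S_{k+1}\leq a(w_k)\,(r^{2/\theta}S_k+1).
\label{eq:drop}
\end{equation}

Now let $\gamma_{k+1}=1$.
Keep $H_0,\dots,H_{k-1}$ fixed, and draw the values of $H_k$ independently and uniformly on the pairs $\{q,-q\}$.
We average \eqref{eq:step} over $H_k$ and $v_k$, which enter its right side only through $c(e,e')$.
There are three cases.
\begin{itemize}
\item If $e=0$, then $c(e,e')=1$ exactly when $e'\in\Lambda$. By \eqref{eq:b} these terms contribute at most $b(w_k)$.
\item If $q_k+e\neq\pm q_k$, then $H_k(q_k+e)-H_k(q_k)$ is uniform and independent of $v_k$. So $c(e,e')$ has mean $N^{-\ell}$.
\item If $q_k+e=-q_k$, then the table values cancel and the signs are opposite. The test becomes $2\psi(v_k)=-\psi(2q^\circ+e')$. Since $N$ is odd, it again holds with probability $N^{-\ell}$.
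\end{itemize}
The average of $S_{k+1}$ is therefore at most
\begin{equation}
a(w_k)\,r^{2/\theta}N^{-\ell}S_k+b(w_k).
\label{eq:receive}
\end{equation}

The function $s\mapsto s^\theta$ is concave and subadditive, and $S_k$, $w_k$ and $\gamma_{k+1}$ are independent.
Thus \eqref{eq:drop} and \eqref{eq:receive} give
\begin{equation*}
E[S_{k+1}^\theta]\leq\lambda E[S_k^\theta]+(1-\mu)\alpha+\mu\beta
\end{equation*}
on average over $H_k$.
Some deterministic table satisfies the same inequality.
We fix it and proceed to the next time.
Iterating and using \eqref{eq:Sbound} proves the lemma.\hfill$\square$

\subsection{Information at the Eavesdropper}
\label{app:secret}
We prove Lemma~\ref{lem:secret}.
Condition on $v_0,\dots,v_{k-1}$ and on all primitive random variables other than the dither, including those that break ties.
This fixes $z_1,\dots,z_k$, $q_k$ and $q^\circ$.
By \eqref{eq:shift}, $z_{k+1}$ is then a constant plus $\sigma(q_k)\psi(v_k)$, and so is uniform.
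The first statement follows by induction.

For the second, consider a run of the system, and negate $x_0$ and every $w_k$, $v_k$ and $\hat x_k$ while keeping $\gamma$.
By linearity every $f_k$ and $x_k$ is negated.
So is every $q_k$, since $x_k$ almost surely avoids the cell boundaries.
As $\sigma$ and $\psi$ are odd and $H_k$ is even, the packets are unchanged.
As $g$ and $\pi_0$ are even, the score $\pi_k(q)$ becomes $\pi_k(-q)$.
The negated estimate is therefore a maximizer in the new run, and is selected with the same probability.
Finally, the laws of $x_0$, $w_k$ and $v_k$ are symmetric.
Hence $(x,z,\gamma)$ and $(-x,z,\gamma)$ have the same law, and $E[x_k\mid z,\gamma]=0$.\hfill$\square$

\subsection{Existence of Secret Schemes}
\label{app:main}
We prove Theorem~\ref{thm:main}.

\emph{Necessity.}
Note that $\trace(A^jQ(A^j)^\T)\geq\lambda_{\min}(Q)\rho(A)^{2j}$.
If $B=0$, then $V$ is independent of $(z,x_0,w)$, and secrecy makes $(z,V)$ independent of $\bar x_k$.
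The receiver's mean square error is then at least $E|\bar x_k|^2$, which diverges.

For any $B$, condition on $\gamma$, and let $\tau$ be the last reception time up to $k$, or $0$ if there is none.
The error $x_k-\hat x_k$ is the sum of $\sum_{i=\tau}^{k-1}A^{k-1-i}w_i$ and a vector independent of it.
Hence
\begin{equation*}
E|x_k-\hat x_k|^2\geq\sum_{j=0}^{k-1}(1-\mu)^{j+1}\trace(A^jQ(A^j)^\T),
\end{equation*}
which diverges if $(1-\mu)\rho(A)^2\geq1$.

\emph{Sufficiency.}
Choose $r>\rho(A)$ with $(1-\mu)r^2<1$, and coordinates in which $\|A\|\leq r$.
Choose $G$ with its first column $G_1$ in the range of $B$.
Take $\ell=1$ and $f_k=BF\hat x_k$, and let $v_k$ be uniform on
\begin{equation*}
\{iG_1:\ i\in\ZZ,\ |i|\leq(N-1)/2\}.
\end{equation*}
Take $g(\eta)=e^{-|\eta|}$ and $R=4/\theta$.
Then $\omega(\zeta)\leq e^{|\zeta|/2}\leq e^{(|\eta+\zeta|+|\eta|)/2}$.
So \eqref{eq:a} and \eqref{eq:b} hold with
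\begin{equation*}
a(w)=b(w)=e^{3(|w|+\delta)/2}\,\sup_t\sum_{y\in\Gamma+t}e^{-|y|/2} .
\end{equation*}
This function is finite and depends on neither $\theta$ nor $N$.
By dominated convergence, $\alpha=E[a(w_k)^\theta]\to1$ as $\theta\to0$.
Fix $\theta$ with $r^2\alpha(1-\mu)<1$, and then an odd $N$ large enough for \eqref{eq:lambda}.
By Lemma~\ref{lem:track} the scheme tracks.

The state obeys
\begin{equation*}
x_{k+1}=(A+BF)x_k+BF(\hat x_k-x_k)+v_k+w_k .
\end{equation*}
The last three terms are bounded in mean square.
So each $x_k$ has a finite second moment, and these moments are bounded if $\rho(A+BF)<1$.
Each $x_k$ has a density because $\Sigma_0$ and $Q$ are positive definite.
By Lemma~\ref{lem:secret} the scheme is secret and centered.\hfill$\square$

\subsection{Noisy Output Measurements}
\label{app:output}
We prove Corollary~\ref{cor:output}.
If every $CA^jB$ vanishes, the packets do not depend on the input, and the argument for $B=0$ applies.
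The argument for the dropout condition is unchanged.

For sufficiency, let $j$ be the least index with $CA^jB\neq0$, and choose $u^\circ$ with $CA^jBu^\circ\neq0$.
The sensor runs the Kalman predictor designed for the free response:
\begin{equation*}
\iota_k=y_k-C\xi_k,\qquad\xi_{k+1}=A\xi_k+L_k\iota_k,\qquad\xi_0=0 .
\end{equation*}
By linearity, $(\xi_k,\iota_k)=(\bar\xi_k,\bar\iota_k)+(\xi^u_k,\iota^u_k)$.
The first term is the value under zero input, and the second is a linear function of the past inputs.
By detectability, $L_k$ and $E|\bar x_k-\bar\xi_k|^2$ are bounded, and the innovations $\bar\iota_k$ are independent Gaussian vectors with bounded covariances \cite{Anderson}.
The vector $X_k=(\xi_k,\iota_k)$ satisfies
\begin{equation}
X_{k+1}=\begin{bmatrix}A&L_k\\0&0\end{bmatrix}X_k+\begin{bmatrix}0\\\iota^u_{k+1}\end{bmatrix}+\begin{bmatrix}0\\\bar\iota_{k+1}\end{bmatrix}.
\label{eq:augmented}
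\end{equation}
The vector $X_j$ does not depend on the input.
For $k\geq j$, $\iota^u_{k+1}$ equals $CA^jBu_{k-j}$ plus a linear function of earlier inputs.

Let $u_k=F\hat x_k+t_ku^\circ$, with the $t_k$ i.i.d.\ uniform on the integers of magnitude at most $(N-1)/2$.
Apply the code to $X_k$ from time $j$, sending constant packets before it starts.
If $\hat\xi_k$ is the first block of its estimate, set $\hat x_k=\hat\xi_k-\xi^u_k+d_k$, and set $\hat x_k=0$ for $k<j$.
Then \eqref{eq:augmented} has the form \eqref{eq:general}, with $v_k=t_{k-j}G_1$ and $G_1=(0,CA^jBu^\circ)$.

Choose $r$ as in Appendix~\ref{app:main}, and coordinates for $\xi$ with $\|A\|<r$.
After scaling $\iota$ by a large constant, every matrix in \eqref{eq:augmented} has norm at most $r$.
The choice of $g$, $\theta$ and $N$ in Appendix~\ref{app:main} now applies, because bounded covariances make $E[a(w_k)^\theta]\to1$ uniformly in $k$.
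Hence
\begin{equation*}
x_k-\hat x_k=(\bar x_k-\bar\xi_k)+(\xi_k-\hat\xi_k)
\end{equation*}
is bounded in mean square.
Secrecy follows from the first paragraph of Appendix~\ref{app:secret}.
Stability follows as before when $\rho(A+BF)<1$.\hfill$\square$

\subsection{Lower Bound for Monitoring}
\label{app:monitor}
We prove Theorem~\ref{thm:monitor}(i).
Fix $T$, and write $x=(x_0,\dots,x_T)$ and $m=(z_1,\dots,z_T)$.
Stack $\bar x$ and $d$ in the same way as $x$.
Then $m$ is a function of $(x,U)$, and $d=d(m,V)$.
Let $\phi$ be the Gaussian density of $\bar x$.

For fixed $U$ and $V$, the difference $x_k-\bar x_k$ depends only on $x_0,\dots,x_{k-1}$.
The map $\bar x\mapsto x$ is thus a bijection that preserves Lebesgue measure.
So $(x,U,V)$ has law
\begin{equation}
\phi\bigl(x-d(m,V)\bigr)\,dx\,\PP(dU)\,\PP(dV).
\label{eq:joint}
\end{equation}
Put $p(x,m)=\int\phi(x-d(m,V))\PP(dV)$, which is positive and finite, and define the measure $K_m(dx)=\PP(dx\mid m)/p(x,m)$.
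By \eqref{eq:joint}, the law of $(x,V)$ given $m$ is
\begin{equation}
\phi\bigl(x-d(m,V)\bigr)K_m(dx)\,\PP(dV).
\label{eq:conditional}
\end{equation}
By secrecy, for almost every $m$ the conditional density of $x-d$ is $\phi$.
Integrating $(\nu/\phi)(x-d)$ against \eqref{eq:conditional} gives, for every probability density $\nu$,
\begin{equation}
\iint\nu\bigl(x-d(m,V)\bigr)K_m(dx)\,\PP(dV)=1 .
\label{eq:tiling}
\end{equation}

We apply this identity to the true state and the deviation of a second, imagined receiver.
Let
\begin{equation*}
L(m,V)=\int\phi\bigl(x-d(m,V)\bigr)K_m(dx).
\end{equation*}
Then $V$ given $m$ has law $L(m,V)\PP(dV)$, and $x$ given $(m,V)$ has law $\phi(x-d)K_m(dx)/L(m,V)$.
Draw $V'$ from the law of $V$ given $m$, conditionally independently of $(x,V)$, and put $d'=d(m,V')$.
For any density $\nu$ that depends on $(m,V)$, define
\begin{equation*}
Y=\log\frac{\nu(x-d')}{\phi(x-d)},\qquad\Delta=\log\frac{L(m,V)}{L(m,V')} .
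\end{equation*}
Substituting the two conditional laws shows that $E[e^{Y+\Delta}\mid m,V]$ equals the left side of \eqref{eq:tiling}.
Therefore $E[e^{Y+\Delta}]=1$.

Choose $\nu$ as a product over $k=0,\dots,T$.
Its first factor is $\mathcal N(0,\Sigma_0)$.
For $k\geq1$ its factor is $\mathcal N(\hat x_k-E[d_k\mid m],\,C_k)$, where $C_k=P_k+\Pi_k+\epsilon I$ and $\epsilon>0$.
The difference between $x_k-d'_k$ and this mean is
\begin{equation*}
(x_k-\hat x_k)-\bigl(d'_k-E[d_k\mid m]\bigr).
\end{equation*}
The second bracket has mean zero given $(x,m,V)$, so the difference has second moment matrix at most $P_k+\Pi_k$.
Thus $Y$ is integrable.
Since $Q=I$, the covariance of $\bar x$ has determinant $\det\Sigma_0$, and we obtain
\begin{equation*}
E[Y]\geq-\frac12\sum_{k=1}^T\log\det C_k .
\end{equation*}

The positive part of $Y+\Delta$ is integrable, and hence so is that of $\Delta$.
The law of $\Delta$ is symmetric, so $\Delta$ is integrable with mean zero.
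Jensen's inequality now gives $E[Y]\leq0$.
Letting $\epsilon\to0$ proves \eqref{eq:det}.
The last statement follows from $\log\det M\leq\trace M-n$, and is trivial if some second moment is infinite.\hfill$\square$

\subsection{Lower Bound for Regulation}
\label{app:regulate}
We prove Theorem~\ref{thm:regulate}(i), and may assume $J(x)<\infty$.
Keep the notation $x$ and $m$, and let
\begin{equation*}
J_T=\frac1{nT}\sum_{k=1}^TE|x_k|^2\geq1 .
\end{equation*}
As in bounds for secret key agreement \cite{Maurer}, we first limit the information that the two terminals share.
With $h$ denoting differential entropy, the chain rule gives
\begin{align}
I(x;V\mid m)&\leq I(x,m;V)\leq I(x,U;V)\nonumber\\
&=\sum_{k=0}^{T-1}\bigl[h(x_{k+1}\mid x_0,\dots,x_k,U)-h(w_k)\bigr]\nonumber\\
&\leq\frac{nT}2\log J_T .
\label{eq:shared}
\end{align}

Draw $\tilde V$ from the law of $V$ given $(x,m)$, conditionally independently of $V$.
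For $1\leq k\leq T$ put
\begin{equation*}
\tilde w_k=x_k-Ax_{k-1}-Bu_{k-1}(m,\tilde V).
\end{equation*}
Then $(x,m,\tilde w_1,\dots,\tilde w_T)$ has the law of $(x,m,w_0,\dots,w_{T-1})$.
In particular $\tilde w$ is standard Gaussian, it is independent of $m$, and $E[\tilde w_k^\T x_k]=n$.
Also $\tilde w$ is independent of $V$ given $(x,m)$.
So \eqref{eq:shared} gives
\begin{equation}
I(\tilde w;m,V)=I(\tilde w;V\mid m)\leq\frac{nT}2\log J_T .
\label{eq:info}
\end{equation}

Write $\|s\|_T^2=(nT)^{-1}\sum_{k=1}^TE|s_k|^2$, and let $\check x_k=-A^{-1}Bu_k$, which is a function of $(m,V)$.
By \eqref{eq:info} and the Gaussian rate-distortion bound, $\|\tilde w-\check x/J_T\|_T^2\geq1/J_T$.
Direct expansion gives $\|\tilde w-x/J_T\|_T^2=1-1/J_T$.
The triangle inequality and $J_T\geq1$ then yield
\begin{equation*}
1\leq\sqrt{J_T-1}+\|x-\check x\|_T .
\end{equation*}
Finally, $x_k-\check x_k=A^{-1}(x_{k+1}-w_k)$ and $E|x_{k+1}-w_k|^2=E|x_{k+1}|^2-n$, so
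\begin{equation*}
\|x-\check x\|_T^2\leq\|A^{-1}\|^2\,\frac{T+1}T\,(J_{T+1}-1).
\end{equation*}
Letting $T\to\infty$ gives $1\leq(1+\|A^{-1}\|)\sqrt{J(x)-1}$.\hfill$\square$

\subsection{Codes with Small Dither}
\label{app:lattice}
We prove part (ii) of Theorems~\ref{thm:monitor} and~\ref{thm:regulate}.
We use the lattices of Erez, Litsyn and Zamir \cite{ELZ}, which are good for both quantization and Gaussian channel coding.
Their result gives the following.
For each $\tau>1$ there is a sequence of lattices $\Lambda\subset\RR^n$ whose Voronoi cells $\mathcal V$ have these properties:
\begin{itemize}
\item the volume of $\mathcal V$ is $(2\pi e\tau)^{n/2}$;
\item the average of $|y|^2/n$ over $\mathcal V$ tends to $\tau$ as $n\to\infty$;
\item for $w\sim\mathcal N(0,I)$, $\PP(w\notin\mathcal V)$ decays exponentially in $n$.
\end{itemize}
Assume $\varepsilon\leq1$ and take $\tau=1+\varepsilon/3$.
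Below, $\kappa$, $\theta$ and $c$ depend only on $\varepsilon$.
We take $n$ large, and then $N$ large depending on $n$.

\emph{The code.}
Let $NG$ be a basis of $\Lambda$, and take $\ell=n$ and $r=e^{cn}$.
Then $\Gamma=\Lambda/N$, the kernel of $\psi$ in $\Gamma$ is $\Lambda$, and $\delta\to0$ as $N\to\infty$.
To draw $v_k$, choose a coset of $\Lambda$ in $\Gamma$ uniformly, and then one of its shortest vectors uniformly.
This law is symmetric and makes $\psi(v_k)$ uniform.
Its second moment is a Riemann sum for the average of $|y|^2$ over $\mathcal V$, so
\begin{equation}
E|v_k|^2\leq(1+2\varepsilon/3)\,n .
\label{eq:power}
\end{equation}
Let $\mathcal T$ be the set of interior points $y$ of $\mathcal V$ with $|y|^2<\sqrt\tau\,n$, and set
\begin{equation*}
g(y)=\mathbf 1_{\mathcal T}(y)+e^{-n-|y|^2},\qquad R=2\sqrt n/\theta .
\end{equation*}
Then $\omega(\zeta)\leq e^{(|\eta|+|\eta+\zeta|)/\sqrt n}$, and hence
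\begin{equation*}
g(\eta+\zeta)\,\omega(\zeta)/g(\eta)\leq M(\eta)\,g_1(\eta+\zeta),
\end{equation*}
where
\begin{equation*}
M(\eta)=\frac{e^{2+|\eta|/\sqrt n}}{g(\eta)},\qquad g_1(y)=\mathbf 1_{\mathcal T}(y)+e^{-n-|y|^2/2}.
\end{equation*}

\emph{Lattice sums.}
Since $\mathcal V$ is symmetric,
\begin{equation*}
\PP(w\in\mathcal V+y)\geq e^{-|y|^2/2}\,\PP(w\in\mathcal V).
\end{equation*}
Summing over $y\in\Lambda$ gives $\sum_{y\in\Lambda}e^{-|y|^2/2}\leq2$ for large $n$.
By Poisson summation, the sum over any translate of $\Lambda$ is no larger.
Each translate also meets $\mathcal T$ at most once.
So the sum of $g_1$ over a translate of $\Lambda$ is at most $2$.
If $\eta\in\mathcal T$, its sum over $\eta+(\Lambda\setminus\{0\})$ is at most $2e^{-n}$.

The ball $|y|^2<\sqrt\tau\,n$ has at most $\tau^{-n/4}$ times the volume of $\mathcal V$.
For large $N$ it therefore contains at most $2\tau^{-n/4}N^n$ points of any translate of $\Gamma$.
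Such a translate consists of $N^n$ translates of $\Lambda$.
So the sum of $g_1$ over it is at most $2(\tau^{-n/4}+e^{-n})N^n$.

\emph{The error.}
Call $w$ good if the closed ball of radius $\delta$ about $w$ lies in $\mathcal T$.
Let $|\eta-w|\leq\delta\leq1$.
Then $M(\eta)\leq e^4$ if $w$ is good, and $M(\eta)\leq e^{n+7+2|w|^2}$ always.
The probability $\PP(w\notin\mathcal T)$ is exponentially small, and the set of good $w$ increases to the open set $\mathcal T$ as $\delta\to0$.
Hence there is $\kappa>0$ such that $\PP(w\text{ is not good})\leq e^{-\kappa n}$, and \eqref{eq:a} and \eqref{eq:b} hold with $a=N^nb$ and
\begin{equation*}
b(w)=\begin{cases}e^{-\kappa n},&w\text{ good},\\e^{2n+2|w|^2},&\text{otherwise}.\end{cases}
\end{equation*}
By the Cauchy--Schwarz inequality, $\beta=E[b(w)^\theta]$ satisfies
\begin{equation*}
\beta\leq e^{-\theta\kappa n}+e^{-\kappa n/2}e^{2\theta n}(1-8\theta)^{-n/4}\leq2e^{-\theta\kappa n}
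\end{equation*}
for a sufficiently small $\theta$.
Put $c=\theta\kappa/4$.
Since $\mu=1$ and $\alpha=N^{n\theta}\beta$, we have $\lambda=r^2\beta\leq2e^{-2cn}$.
Lemma~\ref{lem:track} then gives, for large $n$ and $N$,
\begin{equation}
\limsup_{k\to\infty}r^2E|x_k-\hat x_k|^2\leq2\delta^2+\frac{8n}{\theta^2}\,\frac\lambda{1-\lambda}\leq\frac\varepsilon3 .
\label{eq:small}
\end{equation}

\emph{The inputs.}
For monitoring take $f_k=-Av_{k-1}$, with $f_0=0$.
Then $d_{k+1}=v_k$, and \eqref{eq:power} and \eqref{eq:small} give the bounds of Theorem~\ref{thm:monitor}(ii).
For regulation take $f_k=-A\hat x_k$.
Then
\begin{equation*}
x_{k+1}=A(x_k-\hat x_k)+v_k+w_k .
\end{equation*}
The three terms are orthogonal, so $J(x)\leq2+\varepsilon$.
Full actuation makes both inputs available, and Lemma~\ref{lem:secret} shows that both schemes are secret and centered.\hfill$\square$

\subsection{Peak Regulation}
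\label{app:peak}
We prove Theorem~\ref{thm:peak}.

(i) Suppose that a secret scheme has $J_\infty\leq1+s$ with $0\leq s<1$.
The noise $w_k$ is independent of $Ax_k+Bu_k$ and has support $\mathcal W$.
Hence
\begin{equation}
|Ax_k+Bu_k|_{\mathcal W}\leq s\quad\text{almost surely.}
\label{eq:mean}
\end{equation}
Choose $\epsilon\in(0,1-s]$ and $s'<1$ such that $s+|Ay|_{\mathcal W}\leq s'$ for all $y\in\epsilon\mathcal W$.
Fix $T$, write $x=(x_1,\dots,x_T)$ and $m=(z_1,\dots,z_T)$, and let $\mathcal E$ be the event that $x_1,\dots,x_T\in\epsilon\mathcal W$.

Given $(x_0,\dots,x_k,U,V)$, the state $x_{k+1}$ is uniform on $Ax_k+Bu_k+\mathcal W$.
By \eqref{eq:mean} this set contains $\epsilon\mathcal W$.
So the law of $(x,U,V)$ has a density with respect to $dx\,\PP(dU)\PP(dV)$, and on $\mathcal E$ this density is a positive constant.
In particular $\PP(\mathcal E)>0$, and given $\mathcal E$ the variable $V$ has its prior law and is independent of $m$.

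Let $\mathcal M$ be the set of $m$ for which
\begin{equation}
\max_{k<T}|Bu_k(m,V)|_{\mathcal W}\leq s'
\label{eq:weak}
\end{equation}
holds for almost every $V$ under its prior law.
By \eqref{eq:mean}, inequality \eqref{eq:weak} holds almost surely on $\mathcal E$.
Fubini's theorem gives $\PP(m\in\mathcal M)\geq\PP(\mathcal E)>0$.
Since $m$ is a function of $(x,U)$, the existence of the density shows that \eqref{eq:weak} holds almost surely on the whole event $\{m\in\mathcal M\}$.

By secrecy, the disturbances are still i.i.d.\ uniform given this event.
Let $|\cdot|_*$ be the dual norm, and let $y$ satisfy $|y|_*=1$.
On the event,
\begin{equation*}
y^\T x_T\geq\sum_{j<T}y^\T A^jw_{T-1-j}-s'\sum_{j<T}|(A^j)^\T y|_* .
\end{equation*}
Taking the essential supremum gives
\begin{equation*}
1+s\geq(1-s')\sum_{j<T}|(A^j)^\T y|_* .
\end{equation*}
This holds for all $T$ and all such $y$.
Hence $A^j\to0$, which contradicts $\rho(A)\geq1$.

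(ii) Use \eqref{eq:simple} with $\hat x_0=0$.
If $\hat x_k=x_k$, then $x_{k+1}=v_k+w_k$.
Almost surely $w_k$ is the unique point of $(-1,1)^n$ congruent to $z_{k+1}-v_k$ modulo $2$.
So the receiver recovers $x_{k+1}$, and $J_\infty=2$.
Given $w$, the packets $(v_k+w_k)\bmod2$ are i.i.d.\ uniform, so the scheme is secret.

The coordinates of $x_1,x_2,\dots$ are independent, each with density $(2-|t|)/4$ on $[-2,2]$.
A residue $t\in(0,2)$ arises from the values $t$ and $t-2$ with weights proportional to $2-t$ and $t$.
The conditional mean is zero, so the scheme is centered.\hfill$\square$

\end{document}
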